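# Latin hypercube sampling with dependence on low discrepancy points: lower bounds and exact convergence exponents

Claude

*Autonomous unpublished manuscript*

**Abstract:** Latin hypercube sampling with dependence (LHSD) replaces a copula sample by its normalised ranks. [Packham and Schmidt (2009)] observed that this step can improve an estimator based on Sobol points. We show that for smooth payoffs it can lower the order of convergence. Without LHSD, a scrambled net of $n$ points in base 2 has root mean square error at most $n^{-3/2+o(1)}$. With LHSD, and under explicit nondegeneracy conditions on copula and payoff, the error is exactly $n^{-1-1/(2d)+o(1)}$ for $d$-variate copulas with smooth positive density. It is exactly $n^{-1+o(1)}$ for Gaussian copulas and compactly supported payoffs. For a product payoff, and on average over arbitrarily small perturbations of a copula with smooth positive density, the lower bound $n^{-1-1/(2d)}$ holds for every point set with boundedly many points in each cube of volume $1/n$.

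**Keywords:** Latin hypercube sampling, Quasi-Monte Carlo, scrambled nets, rank statistics, lower bounds

## 1. Introduction

Suppose that $\mathbb Eg(U)$ is to be computed, where $U=(U^1,\dots,U^d)$, $d\ge2$, has copula $C$. Two ways of improving on Monte Carlo simulation are available. One may generate the sample from low discrepancy points instead of random numbers. Or one may stratify the marginals afterwards, by replacing each coordinate by its normalised rank. The second method, suggested in [Stein (1987)], is analysed in [Packham and Schmidt (2009)] under the name *Latin hypercube sampling with dependence (LHSD)*.

Packham and Schmidt also tried both methods together. For a first-to-default basket under a Gaussian copula, LHSD reduced the error of a Sobol estimator by factors of about 1.4 to 1.7. They call this surprising and note that their theory does not cover it. We ask how accurate the combination can be.

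The existing theory of LHSD concerns independent input; see [Aistleitner *et al.* (2012)] for the multivariate Central Limit Theorem and [Genest and Segers (2010)] for related variance comparisons. Low discrepancy sampling of copulas without ranks is studied in [Cambou *et al.* (2017)]. The sampler of [Hofert *et al.* (2021)] takes ranks of a transformed scrambled net, but the convergence rates given there concern the sample before ranking. We know of no earlier upper or lower rate for the ranked estimator.

For the smooth payoffs considered here, a scrambled net without LHSD has root mean square error $O(n^{-3/2}(\log n)^{(d-1)/2})$, see [Owen (2008)]. Our results for the estimator with LHSD are as follows. The first two apply to scrambled nets in base 2 with stratified coordinates, such as Sobol points.

(i) Let $C$ have a smooth positive density. If copula and payoff satisfy an interaction condition at one point, the error is at least $c\,n^{-1-1/(2d)}$. For nondegenerate copulas (Definition 1) there is an upper bound of the same order up to logarithms (Theorem 7).

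(ii) Let $C$ be Gaussian, sampled by Cholesky factorisation as in the algorithm of Packham and Schmidt, and let $g$ be smooth with compact support in $(0,1)^d$. Under two nonvanishing conditions, the error is of order $1/n$ up to logarithms (Theorem 9).

(iii) Other evenly spread inputs do not remove the barrier in (i). Take any points, scrambled or not, with boundedly many in each cube of volume $1/n$. For the payoff $u^1u^d$, the error is at least $c\,n^{-1-1/(2d)}$ in quadratic mean over a small parametric neighbourhood of any copula with smooth positive density (Theorem 10).

The reason for (i) and (iii) is that ranks are sums of pairwise comparisons. Points with spacing $n^{-1/d}$ produce about $n^{2-1/d}$ near ties. Each of them moves the estimator by about $n^{-2}$, and we show that they enjoy no more than square-root cancellation. The resulting exponent is that of the half-space discrepancy of $n^2$ points in dimension $2d$, cf. [Alexander (1990)].

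Section 2 introduces the estimators and scrambled nets. In Section 3 we expand the LHSD error. Sections 4, 5 and 6 contain results (i), (ii) and (iii). The upper bound for the quadratic term of the expansion is proved in Appendix A.

## 2. Preliminaries

We write $A\lesssim B$ if $A\le cB$ for all large $n$, and $A\asymp B$ if also $B\lesssim A$. Constants may depend on $d$, $C$, $g$ and the quality parameter $t$ below, but not on $n$ or on the points. The payoff $g$ is $C^\infty$ on $[0,1]^d$ unless stated otherwise.

### 2.1. *The estimators*

We sample by the conditional distribution method $T=(T_1,\dots,T_d)$. That is, $T_1(x)=x^1$, and $T_q(x)$ is the $x^q$-quantile of $U^q$ given $U^j=T_j(x)$, $j<q$. The map $T$ carries Lebesgue measure $P$ to $C$. For a Gaussian copula with positive definite correlation matrix $\Sigma$ and Cholesky factor $A$,
$$T_q=\Phi\circ Y_q,\qquad Y_q(x)=\sum_{j\le q}A_{qj}\Phi^{-1}(x^j).$$

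**Definition 1.** *A copula is* regular *if it has a strictly positive $C^\infty$ density on $[0,1]^d$. A regular copula is* nondegenerate *if, for all $j<q$, either $\partial_jT_q\equiv0$ or $|\partial_jT_q(x)|\ge c\,x^q(1-x^q)$ on $[0,1]^d$ for some $c>0$.*

For a regular copula, $T$ is a smooth diffeomorphism of the cube, and $\partial_qT_q$ is bounded away from zero.

Given points $x_1,\dots,x_n$, let $r_i^q$ be the rank of $T_q(x_i)$ among $T_q(x_1),\dots,T_q(x_n)$, with ties broken by index. Set $V_i^q=(r_i^q-1/2)/n$ and
$$\bar g_{\rm QMC}=\frac1n\sum_{i=1}^n g(T(x_i)),\qquad \bar g_{\rm LHSD}=\frac1n\sum_{i=1}^n g(V_i^1,\dots,V_i^d).$$
The root mean square errors of these estimators are denoted by $e_{\rm QMC}$ and $e_{\rm LHSD}$. We write $P_n$ for the empirical measure of the $x_i$, and $\mu=P_n-P$.

### 2.2. *Scrambled nets*

Let $n=2^m$ and fix $t$. Points $z_1,\dots,z_n$ form a $(t,m,d)$-net if every dyadic box of volume $2^{t-m}$ contains $2^t$ of them. A dyadic box of volume $\beta$ then contains at most $\max(2^t,n\beta)$ points. We also assume that, in each coordinate, the points lie in distinct dyadic intervals of length $1/n$. The first $2^m$ Sobol points have both properties.

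The scrambling $\sigma$ of [Owen (1995)] attaches an independent fair sign $\varepsilon_{j,I}$ to each coordinate $j$ and dyadic interval $I$. If $z^j\in I$ and $|I|=2^{-r}$, then digit $r+1$ of $z^j$ is flipped when $\varepsilon_{j,I}=-1$. **Except in Section 6, the input is $x_i=\sigma z_i$.**

The $x_i$ are uniformly distributed and a.s. form a net, and a.s. there are no ties. The image $\sigma I$ is a dyadic interval determined by the signs of the intervals strictly containing $I$. Two numbers with exactly $r$ common leading digits are mapped to a uniformly distributed pair with the same property.

We use the Haar decomposition. Let $h_I$ be $1$ on the left half and $-1$ on the right half of $I$. For $\kappa\in\mathbb N_0^d$, let $\mathcal J_\kappa$ be the set of dyadic boxes with sides $2^{-(\kappa_j-1)^+}$. For $J\in\mathcal J_\kappa$, suppressing $\kappa$ in the notation, put
$$h_J(x)=\mathbf 1_J(x)\prod_{j:\kappa_j\ge1}h_{J_j}(x^j),\qquad \varepsilon_J=\prod_{j:\kappa_j\ge1}\varepsilon_{j,J_j},\qquad \nu(J)=\sum_i h_J(z_i).$$
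The *Haar coefficient* $b(J)$ of $f$ is the average of $fh_J$ over $J$. With $\Delta_\kappa f=\sum_{J\in\mathcal J_\kappa}b(J)h_J$, the decomposition $f=\sum_\kappa\Delta_\kappa f$ is orthogonal.

Call $\kappa$ *fine* if $|\kappa|=\sum_j\kappa_j>m-t$. If $\kappa$ is not fine, then $\mu\Delta_\kappa f=0$. If it is fine, then $h_{\sigma J}(\sigma z)=\varepsilon_Jh_J(z)$ gives
$$\mu\Delta_\kappa f=P_n\Delta_\kappa f=\frac1n\sum_{J\in\mathcal J_\kappa}\varepsilon_J\,\nu(J)\,b(\sigma J).\tag{1}$$
Set
$$M=2^{d+t},\qquad \ell=\lfloor (m-t)/d\rfloor,\qquad \delta=2^{-\ell}\asymp n^{-1/d}.$$
For fine $\kappa$, every $J\in\mathcal J_\kappa$ contains at most $M$ points, and $h_J$ has a factor $h_{J_j}$ with $|J_j|\le\delta$. The variance formula of [Owen (1997)] reads
$$\mathbb E(\mu f)^2=\frac1n\sum_{\kappa\text{ fine}}\Gamma_\kappa\|\Delta_\kappa f\|_2^2,\qquad \Gamma_\kappa=\frac1n\sum_{J\in\mathcal J_\kappa}\nu(J)^2\le M.\tag{2}$$
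For smooth $f$ we have $|b(J)|\lesssim2^{-|\kappa|}$, which yields the known bound
$$\|\mu f\|_2\lesssim n^{-3/2}m^{(d-1)/2}.\tag{3}$$

Lower bounds require a level at which the sums $\nu(J)$ do not cancel. Call $z_i\in J\in\mathcal J_\kappa$ *split at $\kappa$* if $h_J$ takes both signs on the net points in $J$.

**Lemma 2.** *Let $\kappa$ be fine, and let $\kappa(r)$ be obtained by adding $r$ to its nonzero entries. For every integer $R\ge1$ there is $0\le r<R$ such that at most $Mn/R$ points are split at $\kappa(r)$.*

**Proof.** Fix $J\in\mathcal J_\kappa$. The boxes of $\mathcal J_{\kappa(r)}$ partition the at most $M$ points in $J$. If one of these points is split at $\kappa(r)$, the partition for $r+1$ is strictly finer. So each point is split for fewer than $M$ values of $r$. Now average over $r$. □

## 3. Expansion of the LHSD estimator

We linearise the payoff, as is customary for rank statistics, cf. [Ruymgaart *et al.* (1972)]. For independent input only the first term of the resulting expansion matters. Here we have to keep the second. Define
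$$a_q=(\partial_qg)\circ T,\qquad S_q(x,y)=\operatorname{sgn}(T_q(x)-T_q(y)),\qquad G_q(u)=\mathbb E\big[\partial_qg(U)\mathbf 1_{\{U^q>u\}}\big],$$
$$\varphi=g\circ T+\sum_qG_q\circ T_q,\qquad Q_q=\iint a_q(x)S_q(x,y)\,\mu(\mathrm dx)\,\mu(\mathrm dy).$$

**Proposition 3.** *Let $C$ be regular or Gaussian. Then*
$$\bar g_{\rm LHSD}-\mathbb Eg(U)=\mu\varphi+\frac12\sum_qQ_q+R_n,\qquad \|R_n\|_2\lesssim n^{-1-3/(4d)}.\tag{4}$$

The proof rests on a bound for the empirical marginals. Variance bounds for indicator functions are given in [He and Wang (2015)] and [Liu (2024)]; we need higher moments.

**Lemma 4.** *Let $C$ be regular or Gaussian, and let $D=\max_q\sup_u|\mu\{T_q\le u\}|$. For each fixed integer $p\ge2$,*
$$\|D\|_p\lesssim n^{-1/2-1/(2d)+1/p}\,m^d.$$

**Proof.** Let $f=\mathbf 1_{\{T_q\le u\}}$, and let $N_r$ be the union of the dyadic cubes of side $2^{-r}$ on whose interior $f$ is not constant. Then $P(N_r)\lesssim2^{-r}$, uniformly in $u$. In the regular case this holds because $\{T_q\le u\}$ is bounded by a uniformly Lipschitz graph. In the Gaussian case $f$ is monotone in each coordinate, so each chain of cubes in the appropriate diagonal direction contains at most one such cube.

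Let $f_L=\sum_{\kappa\in\{0,\dots,L\}^d}\Delta_\kappa f$, with $L=pm$. This is the average of $f$ over dyadic cubes of side $2^{-L}$. Since each $x_i$ is uniform, $\|\mu(f-f_L)\|_p\le\|f-f_L\|_p\lesssim1/n$.

Let $\kappa$ be fine. Then $\Delta_\kappa$ annihilates functions that are constant on the dyadic cubes of side $\delta$. Hence $(\Delta_\kappa f)^2\le|\Delta_\kappa f|\le\psi$, where $\psi$ is obtained by averaging $\mathbf 1_{N_\ell}$ over the boxes of $\mathcal J_\kappa$. The function $\psi$ is constant on the dyadic cubes of side $\delta$, so $P_n\psi=P\psi\lesssim\delta$.

Condition on all signs not occurring in the $\varepsilon_J$, $J\in\mathcal J_\kappa$. This fixes the boxes $\sigma J$, and (1) becomes a polynomial of degree at most $d$ in independent signs. Its second moment is
$$n^{-2}\sum_J\nu(J)^2b(\sigma J)^2\le Mn^{-1}P_n(\Delta_\kappa f)^2\lesssim\delta/n.$$
By [Bonami (1970)], the $L^p$ norm of such a polynomial is at most $(p-1)^{d/2}$ times its $L^2$ norm. Summing over $\kappa$ gives $\|\mu f\|_p\lesssim m^d(\delta/n)^{1/2}$.

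Restricting $u$ to multiples of $1/n$ changes $D$ by at most $1/n$. Bounding the $p$-th power of the maximum by the sum of the $p$-th powers completes the proof. □

**Proof of Proposition 3.** We have
$$V_i^q-T_q(x_i)=\frac12\int S_q(x_i,y)\,\mu(\mathrm dy)=\frac12-T_q(x_i)+\frac1{2n}\sum_kS_q(x_i,x_k),\tag{5}$$
and this is at most $D+1/n$ in absolute value. By Taylor's formula,
$$\bar g_{\rm LHSD}=P_n(g\circ T)+\sum_q\frac1n\sum_ia_q(x_i)\big(V_i^q-T_q(x_i)\big)+R_n,\tag{6}$$
with $|R_n|\lesssim(D+1/n)^2$. Lemma 4 with $p=10d$ bounds $R_n$. Insert the first equality of (5) into (6), and write the average over $i$ as an integral against $P+\mu$. The $P$-part is $\mu(G_q\circ T_q)$ and the $\mu$-part is $Q_q/2$. □

The following bound is proved in Appendix A.

**Proposition 5.**

*(a) If $C$ is regular and nondegenerate, then $\|Q_q\|_2\lesssim n^{-1-1/(2d)}m^{2d+1}$.*

*(b) If $C$ is Gaussian and $g$ has compact support in $(0,1)^d$, then $\|Q_q\|_2\lesssim n^{-1-1/(4d)}m^{2d+1}$.*

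**Remark 6.** First-to-default payoffs are discontinuous, so our lower bounds do not conflict with the experiments of Packham and Schmidt. If $g$ is the indicator of an orthant, then $|\bar g_{\rm LHSD}-\bar g_{\rm QMC}|\le d(D+1/n)$, since ranking preserves the order in each coordinate. By Lemma 4, LHSD then adds at most $n^{-1/2-1/(2d)+o(1)}$ to the error.

## 4. Rate of convergence for regular copulas

**Theorem 7.** *Let $C$ be regular. Then $e_{\rm QMC}\lesssim n^{-3/2}(\log n)^{(d-1)/2}$, and the following hold.*

*(a) Suppose there is $x_0\in(0,1)^d$ such that $\partial_jT_d(x_0)\ne0$ for all $j$, and $\partial_j\partial_dg(T(x_0))\neq0$ for some $j<d$. Then*
$$e_{\rm LHSD}\gtrsim n^{-1-1/(2d)}.$$

*(b) If $C$ is nondegenerate, then $e_{\rm LHSD}\lesssim n^{-1-1/(2d)}(\log n)^{2d+1}$.*

**Proof.** The functions $g\circ T$ and $\varphi$ are smooth. So the first claim and (b) follow from (3), (4) and Proposition 5.

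For (a), put $W=\bar g_{\rm LHSD}-R_n$. By Proposition 3 it suffices to show that $\operatorname{Var}W\gtrsim\delta n^{-2}$. By (5) and (6),
$$W=P_nf_0+\frac1{n^2}\sum_{i<k}\sum_{q=1}^df_q(x_i,x_k),\qquad f_q(x,y)=\tfrac12\big(a_q(x)-a_q(y)\big)S_q(x,y),\tag{7}$$
with a bounded function $f_0$. We isolate many coefficients of $W$, viewed as a function of the scrambling signs.

*Step 1: a tied pair.* Let $\alpha=\nabla T_d(x_0)$. The gradients $\nabla T_j(x_0)$ are linearly independent, so by hypothesis $\nabla a_d(x_0)$ is not a multiple of $\alpha$. The vectors $v\in\alpha^\perp$ with $\alpha_1v_1>0$ and $\alpha_jv_j<0$ for $j\ge2$ form a nonempty open subset of $\alpha^\perp$. Choose one with $\nabla a_d(x_0)\cdot v\ne0$.

Let $y_*=x_0$, and let $x_*=x_0+sv+o(s)$ lie on the same level set of $T_d$. For small $s>0$ we have:

- $a_d(x_*)\ne a_d(y_*)$, and $x_*^j\ne y_*^j$ for all $j$;
- all $2d$ entries of $\gamma=(\nabla T_d(x_*),-\nabla T_d(y_*))$ are nonzero;
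- exchanging the coordinates in a nonempty set $w\subseteq\{2,\dots,d\}$ between $x_*$ and $y_*$ destroys the tie, since the difference of the $T_d$-values becomes $-2s\sum_{j\in w}\alpha_jv_j+o(s)>0$.

These conditions are open. After a small move within the hypersurface $\{T_d(x)=T_d(y)\}$, we may assume that no coordinate of $(x_*,y_*)$ is a dyadic rational.

Let $\Omega$ be the set of pairs $(x,y)$ that have, in each coordinate, the same number of common leading digits as $(x_*,y_*)$. It is a finite union of dyadic boxes and is invariant under scrambling. Let $O\subseteq\Omega$ be a small ball around $(x_*,y_*)$. We require that on $O$ the signs of all $x^j-y^j$ are constant, and that the exchanged pairs are never tied. Step 4 restricts $O$ further, independently of $n$.

*Step 2: a level without cancellation.* Apply Lemma 2 to $\kappa=(\ell+1,\dots,\ell+1)$. It gives a level, consisting of cubes of side $\tau\asymp\delta$, at which at most $|\Omega|n/4$ points are split. Below, $J$ and $K$ are cubes of this level.

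For large $n$, exactly $|\Omega|n^2$ pairs $(z_i,z_k)$ lie in $\Omega$. If the points of $J$ are not split, then $|\nu(J)|$ is their number. Therefore
$$\sum_{J\times K\subseteq\Omega}\nu(J)^2\nu(K)^2\ge|\Omega|n^2/2.\tag{8}$$

*Step 3: the coefficients.* Let $\mathcal F$ be generated by the signs of intervals longer than $\tau$; it determines all $\sigma J$. Let $b(J,K)$ be the average of $f_d(x,y)h_J(x)h_K(y)$ over $J\times K$. We claim that, on the event $\{\sigma J\times\sigma K\subseteq O\}$,
$$\mathbb E[W\varepsilon_J\varepsilon_K\mid\mathcal F]=n^{-2}\nu(J)\nu(K)\,b(\sigma J,\sigma K).\tag{9}$$

The product $\varepsilon_J\varepsilon_K$ consists of $2d$ distinct signs, and each point depends on only $d$ signs of this level. So $P_nf_0$ contributes nothing. A pair in (7) can contribute only if, in a suitable order, its cubes $J',K'$ arise from $J,K$ by exchanging the coordinates in some $w\subseteq\{2,\dots,d\}$.

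Given $\mathcal F$, such a pair $(x_i,x_k)$ is uniform on $\sigma J'\times\sigma K'$. Its contribution is $n^{-2}h_{J'}(z_i)h_{K'}(z_k)$ times the Haar coefficient of $\sum_qf_q$ on that box. For $q<d$, the function $f_q$ is the sum of a function free of $y^d$ and a function free of $x^d$, so its coefficient vanishes. If $w\ne\emptyset$, then $S_d$ is constant on the box, and the same argument applies to $f_d$. This proves (9).

Distinct pairs $(J,K)$ with $\sigma J\times\sigma K\subseteq O$ give distinct products $\varepsilon_J\varepsilon_K$, because the signs of the $x^j-y^j$ are constant on $O$. Bessel's inequality, applied conditionally on $\mathcal F$, yields
$$\operatorname{Var}W\ge n^{-4}\sum_{J\times K\subseteq\Omega}\nu(J)^2\nu(K)^2\;\mathbb E\big[b(\sigma J,\sigma K)^2\mathbf 1_{\{\sigma J\times\sigma K\subseteq O\}}\big].$$
Here $\sigma J\times\sigma K$ is uniformly distributed over the dyadic cubes of side $\tau$ in $\Omega$. By (8), it remains to show that a fraction $\gtrsim\tau$ of these cubes lie in $O$ and have $|b|\gtrsim1$.

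*Step 4: many large coefficients.* Define the continuous function
$$B(u)=\int_{[-1/2,1/2]^{2d}}\operatorname{sgn}(u+\gamma\cdot\xi)\prod_{p=1}^{2d}\operatorname{sgn}\xi_p\;\mathrm d\xi.$$
For a cube in $O$ with centre $(x,y)$, put $u=(T_d(x)-T_d(y))/\tau$. Linearising $T_d$, and using that $\gamma\cdot\xi$ has a bounded density, we obtain
$$b=\tfrac12\big(a_d(x_*)-a_d(y_*)\big)B(u)+o(1),\tag{10}$$
uniformly as the radius of $O$ tends to zero.

Let $\gamma_0=\min_p|\gamma_p|$ and $u=r-\frac12\sum_p|\gamma_p|$, with $0<r\le\gamma_0$. Then $\{u+\gamma\cdot\xi>0\}$ is a simplex at a corner of the domain of integration. The part of it where $\xi_p$ differs in sign from that corner is empty or a similar simplex, with ratio at most $1/2$. Hence
$$|B(u)|\ge2\,(1-4d\cdot4^{-d})\operatorname{vol}(\text{simplex})>0.$$
By continuity, $|B|$ is bounded away from zero on a compact interval $\Lambda$ of length *greater* than $\gamma_0$.

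Take $O$ so small that (10) gives $|b|\gtrsim1$ whenever $u\in\Lambda$. Fix a direction $p$ with $|\gamma_p|=\gamma_0$. We also require that, on $O$, the derivative of $T_d(x)-T_d(y)$ in this direction has modulus between $\gamma_0/2$ and $|\Lambda|$.

A fraction $\gtrsim1$ of the rows of cubes in direction $p$ cross the hypersurface well inside $O$. Along such a row, within $O$, the value $u$ passes between values of order $-1/\tau$ and $+1/\tau$ in steps of at most $|\Lambda|$. So it visits $\Lambda$. Each row has $1/\tau$ cubes, which gives the required fraction. □

**Example 8.** Let $C$ have density $1+\vartheta\sum_{i<j}(1-2u^i)(1-2u^j)$, and let $c_{q-1}$ be the density of its first $q-1$ coordinates. Then $u=T(x)$ satisfies
$$x^q=u^q+\vartheta\,u^q(1-u^q)\sum_{i<q}(1-2u^i)\big/c_{q-1}(u).$$
Differentiation gives $\partial_jT_q=\vartheta\,u^q(1-u^q)(2+O(\vartheta))$ for $j<q$. So for small $\vartheta\ne0$ and $g(u)=u^1u^d$, both parts of Theorem 7 apply.

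For $d=2$ we have $\partial_1T_2=2\vartheta u^2(1-u^2)/c_2(u)$, so they apply for all $0<|\vartheta|<1$. The error is then $n^{-5/4+o(1)}$ with LHSD, and at most $n^{-3/2+o(1)}$ without it.

## 5. Rate of convergence for Gaussian copulas

For Gaussian copulas the loss is greater, and it comes from the linear term. A sample point far in the tails does not affect $\bar g_{\rm QMC}$ if $g$ vanishes there, but it does affect the ranks of the other points.

**Theorem 9.** *Let $C$ be Gaussian with $\Sigma_{1d}\ne0$. Let $g$ have compact support in $(0,1)^d$, and suppose that $G_d$ is not constant, which holds for instance if $\mathbb E\,\partial_dg(U)\ne0$. Then*
$$e_{\rm QMC}\lesssim\frac{(\log n)^{(d-1)/2}}{n^{3/2}},\qquad\frac1{n\log n}\lesssim e_{\rm LHSD}\lesssim\frac{(\log n)^{(d-1)/2}}{n}.$$

**Proof.** The function $g\circ T$ is smooth with compact support, so (3) gives the first bound. By Propositions 3 and 5, it suffices to prove the other two for $\|\mu\varphi\|_2$. Write $\varphi=g\circ T+\sum_q\Psi_q\circ Y_q$, where $\Psi_q=G_q\circ\Phi$ has a smooth, compactly supported derivative.

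The upper bound is a boundary growth estimate of the kind studied in [Liu (2024)]. The mixed derivative of $\varphi$ in a set $w$ of coordinates is $\lesssim\prod_{j\in w}1/\min(x^j,1-x^j)$. Let $e_j$ be the distance of $J_j$ from $\{0,1\}$, divided by $|J_j|$. Taking differences in the coordinates with $e_j\ge1$ gives $|b(J)|\lesssim\prod_j(1+e_j)^{-1}$. Hence $\|\Delta_\kappa\varphi\|_2^2\lesssim2^{-|\kappa|}$, and (2) yields $\mathbb E(\mu\varphi)^2\lesssim n^{-2}m^{d-1}$.

For the lower bound, integrate out $x^2,\dots,x^{d-1}$. For small $x^1$, what remains of $\varphi$ is a function of $x^1$ plus
$$\Psi(s),\qquad s=\Sigma_{1d}\,\Phi^{-1}(x^1)+A_{dd}\,\Phi^{-1}(x^d).$$
Here $\Psi$ is the convolution of $\Psi_d$ with a possibly degenerate Normal distribution. It is bounded, and it is not constant because the Fourier transform of $\Psi'$ does not vanish identically. So $|\Psi''|$ is bounded away from zero on some interval $\Lambda$.

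Let $\kappa=(p+1,0,\dots,0,p'+1)$. Let $J\in\mathcal J_\kappa$ have first side $[2^{-p},2^{1-p})$. Its last side is $[2^{-p'},2^{1-p'})$ or the reflection of this interval about $1/2$, chosen so that the two summands of $s$ have opposite signs. We use that
$$|\Phi^{-1}(2^{-p})|\sim\sqrt{2p\log2},\qquad(\Phi^{-1})'(u)\asymp u^{-1}|\log u|^{-1/2}\quad(u\to0).$$

Take $p+p'=m$, and let $p$ run from $cm$ to $(1-c)m$, with $c>0$ small. The values of $s$ on $J$ oscillate by $O(m^{-1/2})$. They pass between the orders $-\sqrt m$ and $+\sqrt m$ in steps of size $O(m^{-1/2})$. So for some $p$ they are within $O(m^{-1/2})$ of the midpoint of $\Lambda$.

This remains true if $p$ and $p'$ are both increased by some $r<2M$. By Lemma 2, we can choose $r$ so that at least half of the points are not split, and then $\Gamma_\kappa\ge1/2$. The coefficient $b(J)$ is an average of second mixed differences of $\Psi(s)$, all of one sign and of size $\gtrsim m^{-1/2}\cdot m^{-1/2}$. Since $|J|\gtrsim1/n$, Equation (2) gives
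$$\mathbb E(\mu\varphi)^2\ge\frac1{2n}|J|\,b(J)^2\gtrsim n^{-2}m^{-2}.\qquad\square$$

## 6. LHSD on arbitrary evenly spread points

We now drop both the net structure and the scrambling, and average over the model instead.

Let $C$ be regular. Let $\pi_\theta$ be the polynomial of degree at most three on $\mathbb R^d$ with coefficient vector $\theta$, and put
$$Y_\theta(x)=T_d(x)+x^d(1-x^d)\pi_\theta(x).$$
Let $\Theta$ be any closed ball around the origin that is small enough for $\partial_dY_\theta>0$ to hold for all $\theta\in\Theta$. Denote its radius by $r_0$.

Then $(T_1,\dots,T_{d-1},Y_\theta)$ is a diffeomorphism of the cube, and its copula $C_\theta$ under $P$ is regular, with $C_0=C$. The conditional distribution method for $C_\theta$ is $(T_1,\dots,T_{d-1},F_\theta\circ Y_\theta)$, where $F_\theta$ is the distribution function of $Y_\theta$. All these objects, and hence the expectation $\mathbb E_\theta g$ under $C_\theta$, are smooth in $\theta$.

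**Theorem 10.** *Let $g(u)=u^1u^d$, and fix $C$ and $\Theta$ as above and $M_0\ge1$. There are $c>0$ and $n_0$ with the following property. If $n\ge n_0$ and every axis-parallel cube of volume $1/n$ contains at most $M_0$ of the points $x_1,\dots,x_n\in[0,1]^d$, then*
$$\int_\Theta\big(\bar g_{\rm LHSD}(\theta)-\mathbb E_\theta g\big)^2\,\mathrm d\theta\ge c\,n^{-2-1/d}.$$

The proof tests the error against a sum of almost orthogonal functions, a method going back to [Roth (1954)]. In this section $\delta=n^{-1/d}$, and constants may depend on $\Theta$ and $M_0$.

**Proof.** Number the points so that $V_i^1=(i-1/2)/n$. For $e=(i,k)$ with $i>k$, the function $L_e(\theta)=Y_\theta(x_i)-Y_\theta(x_k)$ is affine in $\theta$. Discard the pairs for which it is constant. For the others, write $L_e/|\nabla L_e|=\ell_e(\theta)=b_e+\omega_e\cdot\theta$. Expressing ranks through pairwise comparisons gives, for almost all $\theta$,
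$$\bar g_{\rm LHSD}(\theta)=c_n+\sum_ew_e\operatorname{sgn}\ell_e(\theta),\qquad w_e=\frac{i-k}{2n^3}\in(0,n^{-2}],\tag{11}$$
with a bounded constant $c_n$.

*Step 1: good pairs.* We claim that, for some $c_1,c_2>0$, there are $\gtrsim n^2$ pairs with
$$x_i^d,x_k^d\in[c_1,1-c_1],\qquad x_i^1-x_k^1\ge c_1,\qquad|b_e|\le r_0/4,\qquad i-k\ge c_2n.\tag{12}$$
We call these pairs *good*.

The number of points in any set is $\lesssim n$ times the volume of its $\delta$-neighbourhood. So for small $c_1$, at least $n/2$ points satisfy the first condition. Divide $[0,1]$ into $R$ equal intervals. By the Cauchy–Schwarz inequality, at least $n^2/(4R)$ ordered pairs of these points have their $T_d$-values in the same interval.

Since $C$ has a bounded density, at most $Kc_1n^2/R$ of these pairs have $|x_i^1-x_k^1|<c_1$ when $n$ is large. Here $K$ does not depend on $c_1$ or $R$. At most $3c_2n^2$ pairs have $|i-k|<c_2n$. Choose $c_1\le1/(16K)$ and $c_2=1/(48R)$. Then at least $n^2/(8R)$ ordered pairs remain.

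For these pairs $|L_e(0)|\le1/R$. Moreover $|\nabla L_e|$ is bounded below in terms of $c_1$ alone, as the polynomial $z\mapsto z^1-x_k^1$ shows. A large $R$ therefore gives $|b_e|\le r_0/4$.

*Step 2: the normal vector determines the pair.* For $e'=(i',k')$, put $\rho(e,e')=|x_i-x_{i'}|+|x_k-x_{k'}|$. We claim that for good $e$ and arbitrary $e'$,
$$\beta:=\min_\pm|\omega_e\pm\omega_{e'}|\gtrsim\rho(e,e').\tag{13}$$

Let $\pi_\theta$ be a product of three affine functions with unit gradients that vanish at $x_k$, $x_{i'}$ and $x_{k'}$, respectively. Choose them so that their values at $x_i$ are the distances to these points. Then $|\theta|\lesssim1$ and $\omega_{e'}\cdot\theta=0$, so $|\nabla L_e\cdot\theta|\lesssim\beta$. By (12), this gives $|x_i-x_{i'}|\,|x_i-x_{k'}|\lesssim\beta$. In the same way, $|x_k-x_{i'}|\,|x_k-x_{k'}|\lesssim\beta$.

We may assume that $\beta$ is small. Then one of $x_{i'},x_{k'}$ is within $c_1/3$ of $x_i$, and the other is within $c_1/3$ of $x_k$. Since $x_{i'}^1\ge x_{k'}^1$, it is $x_{i'}$ that is close to $x_i$. The factors $|x_i-x_{k'}|$ and $|x_k-x_{i'}|$ are thus bounded below, and (13) follows.

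*Step 3: test functions.* Let $\chi\ge0$ be smooth, supported in $\Theta$, and equal to $1$ on $\frac12\Theta$. Let $\zeta$ be smooth and supported in $[-1,1]$, with
$$\int\zeta(s)\operatorname{sgn}s\,\mathrm ds=1,\qquad\int\zeta(s)s^p\,\mathrm ds=0\quad(0\le p\le2d).$$
For good $e$ and $0<r\le\delta$, set $\psi_e=\chi\cdot\zeta(\ell_e/r)$.

Use orthonormal coordinates $\theta=(s,y)$ with $s=\ell_e(\theta)$. For bounded $F$, let $\bar F(s)=\int\chi F\,\mathrm dy$. Then $\langle F,\psi_e\rangle=\int\zeta(s/r)\bar F(s)\,\mathrm ds$, which is $\lesssim r^{2d+2}\sup|\bar F^{(2d+1)}|$ in absolute value. In particular,
$$|\langle c_n-\mathbb E_\theta g,\psi_e\rangle|\lesssim r^{2d+2}\le\delta\,rn^{-2}.\tag{14}$$

After a rotation of $y$, we have $\ell_{e'}=\text{const}+s\cos\alpha+y^1\sin\alpha$, where $|\sin\alpha|\gtrsim\rho(e,e')$ by (13). Let $F$ be $\operatorname{sgn}\ell_{e'}$ or $\psi_{e'}$. The substitution $y^1\mapsto y^1-s\cot\alpha$ moves all dependence on $s$ into the factors $\chi$. So $|\bar F^{(2d+1)}|\lesssim\rho(e,e')^{-2d-1}$, and
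$$|\langle\operatorname{sgn}\ell_{e'},\psi_e\rangle|,\ |\langle\psi_{e'},\psi_e\rangle|\;\lesssim\; r\min\{1,(r/\rho(e,e'))^{2d+1}\}.\tag{15}$$

Since $|b_e|\le r_0/4$, we have $\langle\operatorname{sgn}\ell_e,\psi_e\rangle\gtrsim r$. For small $\rho(e,e')$ we have $|\ell_e-\ell_{e'}|\lesssim\rho(e,e')$ on $\Theta$, so their signs differ on a set of volume $\lesssim\rho(e,e')$. Hence there is $c_3>0$ such that, for every sufficiently large constant $H$,
$$\langle\operatorname{sgn}\ell_{e'},\psi_e\rangle\ge c_3r\quad\text{whenever }\rho(e,e')\le r/H.\tag{16}$$

*Step 4: choice of scale.* For given $e$, the number of $e'$ with $\rho(e,e')\le u$ is $\lesssim(1+u/\delta)^{2d}$. Let the integer $K_0$ bound this number for $u=\delta$.

Consider the values $r=\delta H^{-2j-1}$, $0\le j\le K_0$. The intervals $(r/H,Hr]$ are disjoint, so for each $e$ one of them contains no $\rho(e,e')$. Fix a value $r$ that works for a set $\mathcal G$ of $\gtrsim n^2$ good pairs. For $e\in\mathcal G$, summing over dyadic ranges of $\rho$ gives
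$$\sum_{e':\,\rho(e,e')>Hr}(r/\rho(e,e'))^{2d+1}\lesssim K_0H^{-2d-1}+(r/\delta)^{2d+1}\lesssim1/H.$$

Let $E$ denote the error as a function of $\theta$, and insert (11) into $\langle E,\psi_e\rangle$. By (16), the pairs with $\rho\le r/H$ contribute nonnegative terms, and $e$ itself contributes at least $\frac12c_2c_3rn^{-2}$. By (14) and (15), everything else contributes $O((1/H+\delta)rn^{-2})$. So for a large fixed $H$, we have $\langle E,\psi_e\rangle\gtrsim rn^{-2}$.

For $\psi=\sum_{e\in\mathcal G}\psi_e$, this gives $\langle E,\psi\rangle\gtrsim r$, while (15) gives $\|\psi\|_2^2\lesssim n^2r$. By the Cauchy–Schwarz inequality, $\|E\|_2^2\gtrsim r/n^2\asymp n^{-2-1/d}$. □

**Remark 11.** The theorem covers all nets with bounded $t$, including unscrambled Sobol points. Taking expectations, it also covers random point sets that satisfy the hypothesis almost surely.

Its exponent is sharp. Let $C$ be as in Example 8 and let $\Theta$ be small. Then the $C_\theta$ are nondegenerate with uniform constants, because $\partial_jY_\theta=\partial_jT_d+x^d(1-x^d)\partial_j\pi_\theta$ for $j<d$. By Theorem 7(b), scrambled nets then attain the bound up to logarithms. We make no claim about inputs that violate the spacing hypothesis.

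## Appendix A. The quadratic term

We prove Proposition 5. Fix $q$, and write $a=a_q$, $S=S_q$ and $F(x,y)=a(x)S(x,y)$. In both cases of the Proposition, $a$ is Lipschitz. Let $v$ be the set of coordinates on which $T_q$ depends. Put $\eta(\tau)=\tau\log(2/\tau)$ in case (a), and $\eta(\tau)=\sqrt\tau$ in case (b).

**Lemma 12.** *Let $X$ and $X'$ each be uniform on $[0,1]^d$, and let $0<\rho,\tau\le1$. Suppose that, for some $j\in v$, one of $X^j,X'^j$ has conditional density at most $2/\rho$ given the other $2d-1$ coordinates. Let $B_\tau$ be the event that $S$ is not constant within sup-distance $\tau$ of $(X,X')$. Then $\mathbf P(B_\tau)\lesssim\eta(\tau)/\rho$.*

**Proof.** Say the coordinate is $X^j$. In case (a), $B_\tau$ implies $|T_q(X)-T_q(X')|\lesssim\tau$. If $j=q$, this has conditional probability $\lesssim\tau/\rho$. Otherwise, by nondegeneracy, it has conditional probability $\lesssim\rho^{-1}\min\{1,\tau/(X^q(1-X^q))\}$, and we integrate over $X^q$.

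In case (b), all coordinates lie in $[2\sqrt\tau,1-2\sqrt\tau]$ outside an event of probability $O(\sqrt\tau)$. There, $B_\tau$ implies $|Y_q(X)-Y_q(X')|\lesssim\sqrt\tau$. Since $|\partial_jY_q|\gtrsim1$, the claim follows. □

**Proof of Proposition 5.** *Truncation.* Let $F_L$ be the average of $F$ over dyadic cubes of side $2^{-L}$, with $L=10m$. Then $|F-F_L|\lesssim2^{-L}+\mathbf 1_{B_{2^{-L}}}$.

Lemma 12 applies with $\rho=1/n$ to $(x_i,x_k)$, $i\ne k$, because the coordinates are stratified. It also applies when one or both points are replaced by independent uniform points. On the diagonal, $F=0$ and $|F_L|\lesssim2^{-L}$, since $S$ is antisymmetric. Hence $\|(\mu\otimes\mu)(F-F_L)\|_2\lesssim n^{-2}$. Moreover,
$$(\mu\otimes\mu)F_L=\sum_{\kappa,\lambda}\frac1{n^2}\sum_{i,k}Z_{ik},\qquad Z_{ik}=\big((\Delta_\kappa\otimes\Delta_\lambda)F\big)(x_i,x_k).$$
The outer sum runs over $O(m^{2d})$ pairs of fine indices with entries at most $L$, and $\lambda$ is supported in $v$. Put $\eta=\eta(\delta)$. It suffices to show, for fixed $\kappa$ and $\lambda$, that
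$$\mathbb E\Big(\sum_{i,k}Z_{ik}\Big)^2\lesssim n^2\eta\,m.\tag{A.1}$$

*Single terms.* Let $z_i\in J(i)\in\mathcal J_\kappa$ and $z_k\in K(k)\in\mathcal J_\lambda$. Given $\sigma$, let $X$ and $X'$ be independent and uniform on $\sigma J(i)$ and $\sigma K(k)$. Up to a deterministic sign,
$$Z_{ik}=\varepsilon_{J(i)}\varepsilon_{K(k)}\;\mathbb E\big[F(X,X')\,h_{\sigma J(i)}(X)\,h_{\sigma K(k)}(X')\mid\sigma\big].\tag{A.2}$$
One Haar factor lives on a side of length at most $\delta$. Pairing the points of its two halves gives
$$|Z_{ik}|\lesssim\delta+\mathbf P(B_\delta\mid\sigma).\tag{A.3}$$
Define the *type* of $(i,k)$ as $w=\{j\in v:\kappa_j=\lambda_j,\ J_j(i)=K_j(k)\}$. We prove (A.1) for each type separately.

*Type $w=v$.* Here $i$ determines $K(k)$, so there are $O(n)$ pairs. Exchanging the $v$-coordinates of $X$ and $X'$ preserves their conditional law and the product of the Haar functions, and it reverses the sign of $S$. So in (A.2) we may replace $a(X)$ by $\frac12\big(a(X)-a(X'_v,X_{v^c})\big)$.

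This weight is Lipschitz and of size $O(\rho)$, where $\rho=\max_{j\in v}|J_j(i)|$. Thus (A.3) improves to $|Z_{ik}|\lesssim\delta+\rho\,\mathbf P(B_\delta\mid\sigma)$. By Lemma 12, $\mathbb EZ_{ik}^2\lesssim\mathbb E|Z_{ik}|\lesssim\eta$. The triangle inequality gives (A.1).

*Type $w\ne v$.* Fix $j\in v\setminus w$. Let $\rho_{ik}$ be the length of the smallest dyadic interval $I$ containing $J_j(i)$ and $K_j(k)$.

If $I$ is one of these two intervals, then $X^j$ or $X'^j$ is conditionally uniform on $\sigma I$. Otherwise they lie in different halves of $I$. The signs within the half containing $J_j(i)$ then make $X^j$ uniform on the image of that half, and they do not affect the other coordinates. In both cases Lemma 12 and (A.3) give
$$\mathbb EZ_{ik}^2\lesssim\min(1,\eta/\rho_{ik}).\tag{A.4}$$

Most pairs of terms are orthogonal. For $p\notin w$, let $\mathcal E_p(i,k)$ be the set of intervals of coordinate $p$ whose signs appear in $\varepsilon_{J(i)}\varepsilon_{K(k)}$. It has at most two elements, and each appears once. Suppose $(i',k')$ has the same type and $\mathcal E_p(i',k')\ne\mathcal E_p(i,k)$.

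Then some interval belongs to exactly one of the two sets and strictly contains no member of either. Indeed, if the sets differ in their shortest members, take one of those that differ. If not, they share the shorter member and have disjoint longer members, one of which does not contain it. Flipping the sign of this interval leaves both conditional expectations (A.2) unchanged and negates $Z_{ik}Z_{i'k'}$. So $\mathbb EZ_{ik}Z_{i'k'}=0$.

Put $\alpha=\prod_{p\in w}|K_p|$ and $\beta=\prod_{p\notin w}|K_p|$. Then $\alpha\beta\lesssim1/n$ and $\beta\le\rho_{ik}$.

If $Z_{i'k'}$ is not orthogonal to $Z_{ik}$, there are at most $2^d$ possibilities for the sides of $J(i')$ and $K(k')$ outside $w$. For each of them, $z_{k'}$ lies in a given box of volume $\beta$, and $k'$ then determines $J(i')$. So each term has $\lesssim1+n\beta$ non-orthogonal partners.

Also, for given $i$ and $\rho$, there are $\lesssim1+n\alpha\rho$ indices $k$ of type $w$ with $\rho_{ik}=\rho$. By (A.4), the second moment of the sum over this type is
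$$\lesssim n\sum_{\rho\ge\beta}(1+n\beta)(1+n\alpha\rho)\min(1,\eta/\rho)\lesssim n\sum_\rho(1+n\rho)\min(1,\eta/\rho)\lesssim n^2\eta\,m,$$
since $\rho$ takes $O(m)$ values and $\eta\gtrsim1/n$. □
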